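# DELTA-WYE TRANSFORMATIONS AND THE WORST-CASE ERROR OF RELIABILITY BOUNDS FOR TWO-TERMINAL PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

Planar networks with $n$ edges, each operating with probability $1/2$, are constructed whose two-terminal reliability is at least $1-1/n$, but for which every lower bound obtained by individually valid series, parallel and delta-wye steps is $2^{-\Omega(n/\log n)}$. This holds for every order of the steps and every valid choice of the new probabilities. If factoring on edges is also allowed, $2^{\Omega(n/\log n)}$ branches are needed to certify any positive constant. With probabilities arbitrarily close to $1/2$, the same is true after adding, for any fixed $K$, all rules that replace an indecomposable subnetwork of at most $K$ edges by a smaller one. Upper bounds fail in the same way. Finally, the Feo-Provan algorithm has worst-case additive error arbitrarily close to 1 under every symmetric wye-delta formula that, on wyes with at most one perfect edge, is continuous and is exact in the degenerate cases.

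A *network* $N$ is an undirected graph, possibly with loops and multiple edges, that has terminals $s$ and $t$ and whose edges $e$ operate independently with probabilities $p_e$. Its *reliability* $\mathrm{Rel}(N)$ is the probability that operating edges connect $s$ to $t$. We write $n$ for the number of edges. Every connected planar network can be brought to a single edge $st$ by six operations (Epifanov 1966).

**T1:** delete a loop;

**T2:** delete a nonterminal vertex of degree 1;

**T3:** merge the two edges at a nonterminal vertex of degree 2;

**T4:** merge two parallel edges;

**T5:** exchange a triangle (a *delta*) for a new vertex joined to its three corners (a *wye*);

**T6:** exchange a wye, centered at a nonterminal vertex of degree 3, for a delta.

We take the three corners in **T5** and **T6** to be distinct. Operations **T1–T4** preserve reliability when series edges of probabilities $p,q$ are given the probability $pq$, and parallel edges the probability $p+q-pq$. Operations **T5** and **T6** generally cannot preserve it.

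Lehman (1963) gave formulas that bound or approximate the effect of one delta-wye transformation; see also Traldi (1993). The exceptional probabilities at which the transformation is exact were used by Sykes and Essam (1964) to locate percolation thresholds. Feo and Provan (1993) found an efficient way of ordering **T1–T6**, the **DWR** algorithm, and proposed combining it with Lehman's formulas. Chari, Feo and Provan (1996) developed this into the delta-wye approximation procedure, and in experiments found it 10 to 80 times as accurate as a leading alternative.

The earlier negative results concern exact computation. Planar reliability is #P-hard (Provan 1986), and Traldi (2002) points out that it must therefore be incompatible with **T1–T6** in some way. Satyanarayana and Chang (1983) count the branches needed by exact factoring with series and parallel reductions. These results leave open how large the accumulated error can be, and whether a good order of transformations keeps it small. Hardness of exact computation does not answer this, since sampling estimates reliability to any fixed additive accuracy. We know of no earlier worst-case answer.

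This paper gives two unconditional answers. Section 1 treats guaranteed bounds, and shows that they can be almost vacuous whatever the order and the formulas, even with the help of factoring and of larger reduction rules. Section 2 treats estimates that carry no guarantee, for the orders used by the **DWR** algorithm. The hammock graphs, and the use of composition to amplify a small gap, are due to Moore and Shannon (1956).

## 1. THE LIMITS OF DELTA-WYE BOUNDS

We first describe the class of bounding procedures. A *piece* $P$ of a network is a nonempty set of edges. A vertex of $P$ is an *attachment* if it is a terminal or meets an edge outside $P$. The piece is *decomposable* if it splits into two nonempty edge sets that have no common vertex, or whose only common vertex is an attachment. Deltas and wyes are indecomposable.

A *replacement* removes $P$ and those of its vertices that are not attachments. It then inserts edges, with any probabilities, whose ends are attachments of $P$ or new vertices. It may also identify attachments. The replacement is *lower* if, for each fixed state of the edges outside $P$, the probability of connecting $s$ to $t$ does not increase. It is *upper* if this probability never decreases, and *exact* if it is both lower and upper. Any formula that gives a bound in every surrounding network yields a lower or an upper replacement.

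Fix $K\ge2$. A *$K$-step* is a replacement of type **T5** or **T6**, or a replacement of an indecomposable piece of at most $K$ edges by fewer edges. The 2-steps include **T1–T6** and the deletion or contraction of any edge. Steps need not preserve planarity.

A *lower $K$-derivation* for $N$ is a finite rooted tree of networks, with $N$ at the root, in which each leaf has at most one edge. Every other node has either

i. one child, obtained by a lower $K$-step; or

ii. two children, obtained by *factoring* on an edge $e$: contracting it, with weight $p_e$, and deleting it, with weight $1-p_e$.

The *weight* of a node is the product of the weights on its path from the root. The *value* of the derivation is the weighted sum of the reliabilities of its leaves, and is at most $\mathrm{Rel}(N)$. *Upper $K$-derivations* use upper steps and have value at least $\mathrm{Rel}(N)$. An ordinary delta-wye bound is the value of a 2-derivation with one leaf.

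We begin by finding a network on which no step is exact. The *hammock* $H_k$ has terminals $s,t$ and vertices $(i,j)$ in columns $1\le i\le k-1$ and rows $1\le j\le k$. Put $(0,j)=s$ and $(k,j)=t$. Its edges are

$$h_{ij}=\{(i-1,j),(i,j)\}\quad(1\le i,j\le k),$$
$$v_{ij}=\{(i,j),(i,j+1)\}\quad(1\le i,j\le k-1).$$

The terminals have degree $k$ and are at distance $k$. From now on $k=K+2$, so the piece removed by any $K$-step has fewer than $k$ edges. Let $Q$ be the piece

$$Q=\{h_{ij}: i\le k-1,\ j\le k-2\}\cup\{v_{ij}: i,j\le k-2\}.$$

Its attachments are $s$ and the vertices $a_i=(i,k-1)$ and $b_j=(k-1,j)$ for $1\le i,j\le k-2$. When a piece or its replacement is under discussion, $x\sim y$ means that $x$ and $y$ are identified, or joined by operating edges, within it.

**Lemma 1.** *Let $X$ be a delta or wye of $H_k$ with corners $x,a,b$, or let $X=Q$ and $(x,a,b)=(s,a_i,b_j)$. Every exact replacement of $X$ preserves the distribution of the partition of $\{x,a,b\}$ given by $\sim$.*

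**Proof.** We choose four paths outside $X$: $S$ from $s$ to $x$, $A$ from $a$ to $t$, $B$ from $b$ to $t$, and $C$ from $s$ to $a$. The path $S$ is empty when $x=s$.

For $X=Q$, the paths $A$ and $C$ use $v_{i,k-1}$ and row $k$, and $B$ is the edge $h_{kj}$.

A delta can be reflected so that $x=s$, $b=(1,j)$ and $a=(1,j+1)$, with $j+2\le k$. Then $A$ and $B$ follow rows $j+1$ and $j$, and $C$ is the path $s,(1,j+2),a$.

A wye can be reflected so that its center is $(i,1)$ with $i\le k-2$. Put $x=(i-1,1)$, $a=(i,2)$ and $b=(i+1,1)$. Then $S$ and $B$ follow row 1, and $A$ and $C$ follow row 2.

Now let the operating edges outside $X$ be, in turn, those of $S\cup A$, $S\cup B$, $S\cup A\cup B$ and $S\cup C\cup B$. Both before and after the replacement, the terminals are connected precisely on the respective events

$$\{x\sim a\},\quad\{x\sim b\},\quad\{x\sim a\text{ or }x\sim b\},\quad\{x\sim b\text{ or }a\sim b\}.$$

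These four probabilities are therefore preserved. By inclusion-exclusion the first three determine $\Pr(x\sim a\sim b)$, and the fourth then determines $\Pr(a\sim b)$. This fixes the distribution. ∎

**Lemma 2.** *As polynomials in the edge probabilities of $Q$, the functions*

$$\Pr(s\sim b_j),\qquad\Pr(a_i\sim b_j),\qquad\Pr(s\sim a_i\sim b_j)\qquad(1\le i,j\le k-2)$$

*are $|Q|$ in number and are algebraically independent.*

**Proof.** There are $(k-2)+2(k-2)^2=|Q|$ of them. Give $h_{ij}$ the weight $(1,0,j)$ and $v_{ij}$ the weight $(0,1,0)$. Order monomials by comparing total weights lexicographically, and break ties by any fixed monomial order. If a connection event is realized by a unique edge set of least weight, then by inclusion-exclusion that set gives the least monomial of its probability.

Let $R_j$ be row $j$ of $Q$, let $R_{ij}$ be its part to the right of column $i$, and let $C_{ij}$ be the vertical path from $a_i$ to $(i,j)$. We claim that the unique least sets for the three events are

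$$R_j,\qquad C_{ij}\cup R_{ij},\qquad C_{ij}\cup R_j. \tag{1}$$

The first is clear. For the second, a path from $a_i$ to $b_j$ with the fewest horizontal edges avoids $s$. If it also has the fewest vertical edges, it never goes below row $j$. The third coordinate of the weight then places all its horizontal edges in row $j$.

A set joining $s$, $a_i$ and $b_j$ needs a horizontal edge between each two consecutive columns among $0,\dots,k-1$. A least set is thus a tree with exactly one such edge in each position, and $s$ is a leaf of it. The path from $a_i$ to $b_j$ therefore avoids $s$, and needs $k-1-j$ vertical edges above row $j$. A least set has no other vertical edges, so it does not go below row $j$. The third coordinate again places all horizontal edges in row $j$, and $a_i$ must then reach that row along $C_{ij}$. This proves the claim.

The span of the incidence vectors of the sets (1) contains those of all $R_j$, $C_{ij}$ and $R_{ij}$. Taking successive differences gives every unit vector, so the $|Q|$ vectors are linearly independent. Distinct products of powers of our polynomials therefore have distinct least monomials, and no nontrivial linear combination of such products vanishes. ∎

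Call a vector of edge probabilities on $H_k$ *rigid* if its entries lie in $(0,1)$ and the resulting network admits no exact $K$-step. Let $p^*=2\sin(\pi/18)$, the root in $(0,1)$ of $1-3p+p^3$.

**Lemma 3.** *The rigid vectors form a dense open set. When $K=2$, the vector with all entries equal to $p\in(0,1)$ is rigid provided $p\notin\{p^*,1-p^*\}$.*

**Proof.** There are finitely many shapes of $K$-step on $H_k$. For each, exactness is a closed condition and the new probabilities range over a compact cube. Hence the rigid vectors form an open set. For density, we show that every vector whose entries are algebraically independent over $\mathbb Q$ is rigid. We treat the constant vectors at the same time.

*Case 1. The step is **T5** or **T6**.* Every wye satisfies

$$\Pr(x\sim a\sim b)^2-\Pr(x\sim a)\Pr(x\sim b)\Pr(a\sim b)=0.$$

For a delta the left side is an integer polynomial in its three probabilities. When they all equal $p$, its value is

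$$p^4(3-2p)^2-p^3(1+p-p^2)^3=-p^3(1-p)^3(1-3p+p^3). \tag{2}$$

It is therefore nonzero for the vectors under consideration, and Lemma 1 excludes an exact **T5**.

Next let $I_v$ be the probability that corner $v$ is joined to neither of the others. Every delta satisfies

$$\Pr(\text{no two corners are joined})^2-I_xI_aI_b=0.$$

For a wye with all probabilities $p$, the left side is (2) with $1-p$ in place of $p$. This excludes an exact **T6** in the same way.

*Case 2. The step replaces an indecomposable piece $P$, with $|P|\le K$, by fewer edges.* If $K=2$, then $P$ is a single edge, because $H_k$ is simple and has minimum degree 3. Take a simple $s$-$t$ path through this edge, and let exactly its other edges operate. The connection probability is in $(0,1)$ before the step and in $\{0,1\}$ after it. So the step is not exact, which finishes the proof for constant vectors.

For general $K$, we first show that $P$ lies in a mirror image of $Q$. Since $P$ is connected and $|P|<k$, it contains at most one terminal. Since it is indecomposable, it stays connected when that terminal is removed.

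Every edge outside $Q$ is a *top* edge, whose nonterminal ends lie in rows $k-1$ or $k$, or a *right* edge, whose ends lie in columns $k-1$ or $k$. Define *bottom* and *left* edges by reflection. If $P$ had both a top and a bottom edge, it would have at least $2+(k-3)>K$ edges. If it had both a left and a right edge, it would have at least $2+(k-2)$. After reflecting, we may thus assume $P\subseteq Q$.

An exact step on $P$ is then an exact replacement of $Q$ by fewer than $|Q|$ edges. By Lemma 1 it preserves the values of the polynomials in Lemma 2. These are $|Q|$ algebraically independent real numbers. But they lie in the field generated by the fewer than $|Q|$ probabilities of the replacement, a contradiction. ∎

Let $W$ be $H_k$ with a rigid vector of probabilities, and let $\rho=\mathrm{Rel}(W)$.

**Lemma 4.** *There is a $\delta$ with $0<\delta<\min\{\rho,1-\rho\}$ such that:*

i. *every lower $K$-step on $W$ gives reliability at most $\rho-\delta$, and every upper $K$-step gives reliability at least $\rho+\delta$;*

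ii. *if $\sigma$ is the event that a given edge of $W$ is in a given state, then*

$$\Pr(\sigma,\ s\sim t)\le\rho-\delta,\qquad\Pr(\sigma,\ s\not\sim t)\le1-\rho-\delta.$$

**Proof.** Reliability is an average, with positive weights, over the states of the edges outside the replaced piece. A lower or upper step that left it equal to $\rho$ would therefore be exact. For each of the finitely many shapes, the probabilities that make the step lower, or upper, form a compact set. Part i follows by continuity. Part ii holds for small $\delta$ because, with the given edge in the opposite state, connection and disconnection both have positive probability. ∎

For a two-terminal graph $G$, let $h_G(x)$ be its reliability when all edges have probability $x$. Let $G[W]$ be obtained by substituting a copy of $W$ for each edge, so that $\mathrm{Rel}(G[W])=h_G(\rho)$. We call the terminals of a copy its *poles*.

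A derivation can mix the remains of different copies in arbitrary ways. The next lemma shows that each copy nevertheless loses $\delta$ when a step first touches it, and that this loss is never recovered.

**Lemma 5.** *A lower $K$-derivation for $G[W]$ with $M$ leaves has value at most $M\,h_G(\rho-\delta)$. An upper $K$-derivation with $M$ leaves has value at least $1-M\,(1-h_G(\rho+\delta))$.*

**Proof.** At a node $N$ of a lower derivation, call a copy of $W$ *intact* if none of its edges has been replaced or factored on, and its poles are still distinct. An intact copy meets the rest of $N$ only at its poles. Let $\Phi(N)$ be the reliability of $N$ after every intact copy is exchanged for one edge of probability $\rho-\delta$.

At the root $\Phi=h_G(\rho-\delta)$, and at a leaf $\Phi=\mathrm{Rel}$. It suffices to show that weight times $\Phi$ does not increase from a node $N$ to a child $N'$, since each leaf then contributes at most $h_G(\rho-\delta)$.

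*Case 1. The operation uses no edge of an intact copy.* A lower step does not increase the connection probability for any state of the outside edges. Average over these states, letting each intact copy operate entirely with probability $\rho-\delta$ and fail entirely otherwise. This gives $\Phi(N')\le\Phi(N)$. For a factoring, $\Phi(N)$ is the weighted sum of its values at the two children, and so is at least each term. If the operation identifies the poles of a copy, that copy no longer affects connection, so its ceasing to be intact does not change $\Phi$.

In the remaining cases the operation uses an edge of an intact copy $W_0$. Let $r_0\le r_1$ be the values that $\Phi(N)$ would take if the edge standing for $W_0$ had probability 0 or 1. Then

$$\Phi(N)=r_0+(\rho-\delta)(r_1-r_0). \tag{3}$$

*Case 2. The operation is a step on a piece $P$.* Let $P_1$ be a connected component of $P\cap W_0$. Since $|P|<k$, it contains at most one pole of $W_0$, and that pole is an attachment of $P$. No other vertex of $P_1$ can meet $P\setminus P_1$. As $P$ is indecomposable, $P=P_1$.

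The step thus takes place inside $W_0$, with the same attachments as in $W$, and turns $W_0$ into a two-pole network $W'$. Hence

$$\Phi(N')=r_0+\mathrm{Rel}(W')(r_1-r_0).$$

If $r_0=r_1$ we are done. Otherwise there is a state of the edges outside $W_0$ in which $s$ and $t$ are connected exactly when $W_0$ connects its poles. Since the step is lower in $N$, it is then also lower as a step on $W$ alone. Lemma 4i gives $\mathrm{Rel}(W')\le\rho-\delta$, as required.

*Case 3. The operation is a factoring.* Let $\sigma$ be the state of the factored edge that leads to $N'$. By Lemma 4ii and (3),

$$\Pr(\sigma)\,\Phi(N')=\Pr(\sigma)\,r_0+\Pr(\sigma,\ W_0\text{ connects its poles})\,(r_1-r_0)\le\Phi(N).$$

For an upper derivation use $\rho+\delta$ in the definition of $\Phi$. In place of (3) we have

$$1-\Phi(N)=(1-r_1)+(1-\rho-\delta)(r_1-r_0).$$

The same three cases, with the other halves of Lemma 4, show that weight times $1-\Phi$ does not increase. The leaf weights sum to 1, and the second assertion follows. ∎

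We also need a form of Moore-Shannon amplification.

**Lemma 6.** *For $0<\alpha<\beta<1$ there are plane graphs $G_m$, $m\ge2$, with $\Theta(m^2)$ edges and both terminals on the outer face, such that $h_{G_m}(\alpha)\le2^{-m}$ and $h_{G_m}(\beta)\ge1-2^{-m}$.*

**Proof.** Let $J$ consist of $\lceil(\alpha\beta)^{-w/2}\rceil$ parallel paths of $w$ edges each. Then

$$h_J(\alpha)\le2(\alpha/\beta)^{w/2},\qquad1-h_J(\beta)\le\exp\bigl(-(\beta/\alpha)^{w/2}\bigr).$$

Fix $w$ so that both are at most $1/12$. The hammock $H_m$ has at most $m3^{j-1}$ simple $s$-$t$ paths of length $j$, and none of length less than $m$. So $h_{H_m}(1/12)\le(4m/9)4^{-m}\le2^{-m}$. It is self-dual as a two-terminal graph, so $h_{H_m}(x)+h_{H_m}(1-x)=1$. Take $G_m=H_m[J]$. ∎

**Theorem 1.** *Fix $K\ge2$, $p\in(0,1)$ and $\eta>0$. There is a $c>0$ such that each of the following holds for some family of arbitrarily large planar networks, whose probabilities come from a fixed finite set of rationals within $\eta$ of $p$. Here $M$ is the number of leaves of the derivation.*

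i. *The reliability is at least $1-1/n$, and every lower $K$-derivation has value at most $M2^{-cn/\log n}$.*

ii. *The reliability is at most $1/n$, and every upper $K$-derivation has value at least $1-M2^{-cn/\log n}$.*

iii. *Every lower $K$-derivation has value at most $M2^{-c\sqrt n}$, and every upper $K$-derivation has value at least $1-M2^{-c\sqrt n}$.*

*If $K=2$ and $p\notin\{p^*,1-p^*\}$, all probabilities may instead be taken equal to $p$.*

**Proof.** Choose $W$ by Lemma 3 and $\delta$ by Lemma 4. For part i, take $G_m$ from Lemma 6 with $(\alpha,\beta)=(\rho-\delta,\rho)$. Let $G$ consist of $\ell=\lfloor2^{m/3}\rfloor$ copies of $G_m$ in series. The planar network $G[W]$ has $n=\Theta(\ell m^2)$ edges, so $\ell m=\Theta(n/\log n)$. For large $m$,

$$h_G(\rho)\ge1-\ell2^{-m}\ge1-1/n,\qquad h_G(\rho-\delta)\le2^{-\ell m},$$

and Lemma 5 applies. For part ii, take $(\alpha,\beta)=(\rho,\rho+\delta)$ and put the $\ell$ copies in parallel. Then $h_G(\rho)\le\ell2^{-m}$ and $1-h_G(\rho+\delta)\le2^{-\ell m}$. For part iii, take $G=G_m$ with $(\alpha,\beta)=(\rho-\delta,\rho+\delta)$. ∎

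**Corollary 1.** *There are arbitrarily large planar networks, with all probabilities $1/2$ and reliability at least $1-1/n$, on which every reduction to an edge by lower steps of types **T1–T6** returns $2^{-\Omega(n/\log n)}$. If factoring is added, $2^{\Omega(n/\log n)}$ leaves are needed to reach any fixed positive value.*

For $M=1$ the exponents in Theorem 1 have the best possible order. Suppose a connected network has all probabilities in $[\gamma,1-\gamma]$, for a fixed $\gamma>0$. Let $d$ be the length of a shortest $s$-$t$ path and $g$ the size of a smallest $s$-$t$ cut. Deleting the edges off the path leads to a one-leaf lower 2-derivation of value at least $\gamma^d$. Contracting the edges off the cut leads to an upper one of value at most $1-\gamma^g$.

There are $d$ disjoint cuts, so $dg\le n$, which matches part iii. At least half of these cuts have at most $2n/d$ edges. If the reliability is at least $1/2$, then $(1-\gamma^{2n/d})^{d/2}\ge1/2$. Hence $d\gamma^{2n/d}\le2$ and $d=O(n/\log n)$, which matches part i. The same calculation with $g$ edge-disjoint paths matches part ii.

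## 2. THE ERROR OF THE DWR ALGORITHM AS AN ESTIMATOR

Theorem 1 uses the fact that all errors have the same sign. A procedure that only estimates reliability might hope for errors of opposite signs to cancel. We now show that no fixed formula meeting some mild conditions achieves this for the **DWR** algorithm.

A *rule* is a map $[0,1]^3\to[0,1]^3$ from the probabilities of a wye to those of the delta that replaces it. It is *exact* at a point if the wye and the delta induce the same distribution on partitions of the corners. Let $D$ be the set of points with at most one coordinate equal to 1. A rule is *consistent* if

i. it commutes with permutations of the three corners;

ii. it is continuous on $D$; and

iii. it is exact at every point of $D$ that has a coordinate equal to 0 or 1.

The formula used for **T5** will not matter, and **T1–T4** use their exact formulas. The *estimate* produced by a run is the probability of the final edge.

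For an example, let $u,v,w$ be the corners of the wye, with $I_u,I_v,I_w$ as in the proof of Lemma 3. On $D$ these numbers are positive, and the rule that preserves them is

$$p_{uv}=1-\sqrt{I_uI_v/I_w}. \tag{4}$$

This lies in $[0,1]$, since $I_uI_v\le I_w$ by the positive correlation of decreasing events (Harris 1960). A wye with an edge of probability 0 or 1 has the same distribution as some delta, and (4) recovers that delta. So (4), with any symmetric extension outside $D$, is consistent.

We need the following facts about the **DWR** algorithm (Feo and Provan 1993, Section 1). It works on a plane graph with labeled edges. Whenever every vertex shares a face with $s$, the edges at $s$ have label 1, the other edges on a face with $s$ have label 2, and the rest have label 3. It applies **T5** or **T6** only to three edges with labels $l,l+1,l+1$, where $l$ is even for **T5** and odd for **T6**. Its other operations are **T1–T4** and a special operation when $t$ has degree 1. We omit degenerate transformations, as Feo and Provan permit, and we stop at a single edge. The choice among available operations is arbitrary.

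A *bridge* from $v$ to $u$ has two further vertices $a,b$ and the five edges $va,vb,ab,au,bu$. We call $ab$ its *rung*. A *chain* consists of a *leading edge* at $s$, followed by bridges in series, the last of which ends at $t$.

**Lemma 7.** *Let $G$ consist of one or more chains drawn side by side. Apart from merging parallel $st$ edges, every run of the **DWR** algorithm repeats the following sequence within each chain, where $sv$ is the current leading edge:*

i. ***T6** at $v$, and then **T4** on the two edges $ab$;*

ii. ***T6** at one of $a$ and $b$;*

iii. *series and parallel reductions that leave a new leading edge $su$.*

**Proof.** In every graph that arises in this sequence, all vertices share a face with $s$, and only rungs can have label 3. No triangle contains two rungs, so **T5** is never available. An available **T6** has labels $1,2,2$, so its center is adjacent to $s$. The vertex $t$ has degree at least 2 until a single edge remains.

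At the start of the sequence a chain admits none of **T1–T4**, and $v$ is its only neighbor of $s$. After **T6** at $v$, the vertices $a$ and $b$ have degree 4, so merging the two edges $ab$ is the only operation in this chain. The next must be **T6** at $a$ or $b$, say at $a$. It leaves an edge $su$, two edges $sb$ and two edges $bu$.

Now $b$ has only two neighbors. The vertex $u$ either is $t$, or has degree at least 4 until these five edges have become one. So the two parallel pairs are merged, $b$ is removed by **T3**, and the two edges $su$ are merged. ∎

**Theorem 2.** *Fix a consistent rule. There are plane networks, with all probabilities in $(0,1)$, as follows.*

i. *For each $\ell\ge1$, there is one with at most $10\ell$ edges on which, for every run of the **DWR** algorithm, the ratio of the estimate to the reliability lies outside $[1.03^{-\ell},1.03^{\ell}]$.*

ii. *For each $\varepsilon>0$, there is one on which the estimate of every run differs from the reliability by more than $1-\varepsilon$.*

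**Proof.** We first allow probabilities 0 and 1. The rule sends a wye with edges $sv,va,vb$ of probabilities $(x,\frac12,\frac12)$ to a delta in which $sa$ and $sb$ have a common probability $y=y(x)$, and $ab$ has probability $z=z(x)$. By consistency, $y\to0$ and $z\to\frac14$ as $x\to0$. We consider only $x\in(0,1)$ so small that $y,z<1$. We use three types of bridge, where $0<w<1$.

| Type | $(va,vb,ab,au,bu)$ | Reliability | Leading edge $x$ becomes |
|---|---|---|---|
| 0 | $(w,0,0,1,0)$ | $w$ | $wx$ |
| 1 | $(\frac12,\frac12,0,1,0)$ | $\frac12$ | $F_1(x)=y+(1-y)yz$ |
| 2 | $(\frac12,\frac12,0,1,1)$ | $\frac34$ | $F_2(x)=2y-y^2$ |

To verify the last column, note that the wye in step ii of Lemma 7 lies in $D$ and has a coordinate 0 or 1, whichever center is chosen. Everything after the first **T6** is therefore exact. For type 0 the first **T6** is exact as well.

If $y(x)=0$ for some such $x$, the chain with leading edge $x$ and one bridge of type 1 has estimate 0 and positive reliability. It satisfies part i for every $\ell$.

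Otherwise put $\lambda_1=F_1(x)/(x/2)$ and $\lambda_2=F_2(x)/(3x/4)$. These are the factors by which the two types multiply the ratio of estimate to reliability. As $x\to0$,

$$\frac{\lambda_2}{\lambda_1}=\frac23\cdot\frac{2-y}{1+(1-y)z}\longrightarrow\frac{16}{15}>1.03^2.$$

So every small $x$ satisfies $\lambda_1<1/1.03$ or $\lambda_2>1.03$. Fix $\tau\in\{1,2\}$ such that the inequality for $\lambda_\tau$ holds at arbitrarily small $x$. Among these points choose $x_1,\dots,x_\ell$ with $x_{j+1}<F_\tau(x_j)$.

Form a chain with leading edge $x_1$ and $\ell$ bridges of type $\tau$. Between the $j$th of these and the next, insert a bridge of type 0 with $w=x_{j+1}/F_\tau(x_j)$. The $j$th bridge of type $\tau$ is then reached with leading edge $x_j$. The chain has $10\ell-4$ edges, and the ratio of estimate to reliability is $\prod_j\lambda_\tau(x_j)$. This gives part i.

For part ii, let $\alpha<\beta$ be the estimate and the reliability of a chain from part i, in increasing order. Then $\alpha\le\beta/\Lambda$, where $\Lambda=1.03^\ell$. Put $r=\lceil\sqrt\Lambda/\beta\rceil$ copies of the chain in parallel. By Lemma 7, the two numbers become

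$$1-(1-\alpha)^r\le2/\sqrt\Lambda\qquad\text{and}\qquad1-(1-\beta)^r\ge1-e^{-\sqrt\Lambda}.$$

They differ by more than $1-\varepsilon$ when $\ell$ is large.

Finally, each of these graphs has finitely many runs, and each run evaluates the rule only at points of the relatively open set $D$. The estimates and the reliability are thus continuous at the chosen probabilities. The inequalities to be proved are strict, so they survive when all probabilities are moved slightly into $(0,1)$. ∎

For the rule (4) no special probabilities are needed. As $x\to0$, it sends a wye $(x,p,q)$ to a delta whose edge opposite $s$ tends to $pq$, and whose edges at $s$ are

$$\frac x2\left(p+q-pq\pm\frac{p-q}{1-pq}\right)+O(x^2).$$

Give every edge of a chain probability $1/2$. To first order, step i of Lemma 7 gives $y=3x/8$ and a rung of $5/8$. Step ii, at $a$, gives new edges $sb$, $su$ and $bu$ of probabilities $175y/352$, $111y/352$ and $5/16$. The next leading edge is then

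$$\left(\frac{111}{352}+\frac{527}{352}\cdot\frac{21}{32}\right)\frac{3x}{8}+O(x^2)=\frac{3987}{8192}\,x+O(x^2).$$

The leading edges do tend to 0. Indeed, step i multiplies the probability that some edge at $s$ operates by $3/4$, and the later steps do not increase it. So the estimate shrinks by a factor tending to $0.4866\ldots$ per bridge, while the reliability shrinks by $1/2$. Parallel copies again give error more than $1-\varepsilon$.

## 3. EXTENSIONS AND CONCLUSIONS

Delta-wye reduction solves planar shortest path, maximum flow and resistance problems exactly. For reliability, Theorem 1 shows that no choice of order or of valid formulas keeps its upper and lower bounds within any fixed distance less than 1. Adding $K$-steps for a fixed $K$, or $2^{o(n/\log n)}$ factoring branches, does not change this. Theorem 2 gives a similar conclusion for the estimates of the **DWR** algorithm under consistent rules. These are worst-case results, and the constant $\delta$ of Lemma 4 may be very small. They do not conflict with the experiments of Chari, Feo and Provan, and they place no limit on randomized methods such as that of Feng, Fu and Guo (2026).

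Several procedures lie outside Theorem 1. It does not cover rules other than **T5** and **T6** that keep or increase the number of edges, or rules that introduce unreliable vertices. Nor does it cover a procedure that separately evaluates two-terminal subnetworks of unbounded size, which would remove the copies of $W$ at once. It would be interesting to obtain the same lower bounds on 3-connected graphs.

A natural test case for graphs without small substituted pieces is the hammock $H_m$ itself, with all probabilities $1/2$. Its reliability is exactly $1/2$. We do not know whether its best delta-wye bounds tend to 0 and 1.
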